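\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dmin}{\underline{d}}

\begin{document}

\title{The Smoothness Threshold for Linear Regressions with\\
Two-Way Unobserved Heterogeneity and\\ Weak Dependence of Unknown Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the slope in a linear panel regression in which outcome and
regressors depend on unknown $s$-smooth functions of latent unit and time
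effects. The errors may be correlated across units and periods in an unknown
way. We assume $N\asymp T$, $s>1$, well-spread effects, a rank condition,
strict exogeneity and jointly sub-Gaussian errors, but no ordering, distance
or mixing structure. With $d$-dimensional effects, we construct an estimator
that is first-order equivalent to the oracle if $s>(d+1)/2$. It uses neither
sample splitting nor additivity. If $s<(d+1)/2$, no estimator is uniformly
$\sqrt{NT}$-consistent, even when the error covariance matrices approach the
identity in spectral norm. In contrast, $s>d/2$ suffices if the effects are
observed or the errors are independent. Latent effects and unknown dependence
thus have a joint cost that neither has alone. For $d/2\le s\le(d+1)/2$ the
minimax rate is $(NT)^{-2s/(2s+d+1)+o(1)}$. We also obtain the threshold and
the rate when the two effects have different dimensions.
\end{abstract}

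\section{Introduction}

Consider the panel regression
\begin{equation}
Y_{it}=X_{it}'\beta+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad
X_{it}=g_X(\alpha_i,\gamma_t)+\eta_{it},\qquad i\le N,\ t\le T.
\label{eq:model}
\end{equation}
The parameter of interest is $\beta\in\R^K$. The effects
$\alpha_i\in[0,1]^{d_\alpha}$ and $\gamma_t\in[0,1]^{d_\gamma}$ are not
observed, and $g$ and $g_X$ are unknown functions of H\"older smoothness $s$.
The model nests additive effects and the interactive effects of \cite{Bai}.

\cite{FKa} obtain $\sqrt{NT}$-asymptotic normality in this model. They use
leading eigenfunctions as proxies for the effects and remove incidental
parameter bias by a two-way adjustment of a nonparametric regression. Their
estimator is analysed for $N\asymp T$ and for heterogeneity that is additive
over the $d$ coordinates of the effects, with Sobolev smoothness above $8d/3$.
It also splits the sample, so that the smoothing weights are nearly unrelated
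to the errors they multiply.

Splitting achieves this only if one knows where to cut. The conditions on the
folds in \cite{FKa} are verified for errors that are independent across units,
whereas their main simulation correlates units in an order hidden from the
econometrician. The latter situation is common in panels of firms, regions or
assets. \cite{BM} assume independent errors and name the dependence between
first-step output and errors as the obstacle to relaxing this. We ask whether
the obstacle lies in the proofs or in the problem.

We give two results, both for $N\asymp T$ and $s>1$ under the assumptions of
Section \ref{sec:main}. The only restriction on dependence is that the error
arrays be conditionally sub-Gaussian as vectors in $\R^{NT}$. For Gaussian
errors this means that the covariance matrix has bounded spectral norm. Take
$d_\alpha=d_\gamma=d$ for now.

First, the oracle can be matched whenever $s>(d+1)/2$. Our estimator fits a
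joint local polynomial on eigenfunction proxies with a small bandwidth, and
then applies the two-way adjustment with a much larger one. It uses the whole
sample at every step and does not require additivity.

Second, this condition cannot be weakened to any $s<(d+1)/2$. Below the
threshold we construct data generating processes whose slopes differ by
polynomially more than $(NT)^{-1/2}$ and which no test can tell apart. The
obstacle is therefore real. It arises from the combination of latent effects
and dependence: we show that $s>d/2$ suffices if the effects are observed, if
they can be recovered from the regressors alone, or if the errors are
independent. In terms of the required smoothness, the combination acts like
one more latent dimension.

The outcome equation in \eqref{eq:model} was studied by \cite{FW}, who derive
convergence rates. \cite{BM} and \cite{CF} prove asymptotic normality of
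cross-fitted estimators, and \cite{FKb} show that finitely many eigenfunctions
are valid proxies. Lower bounds for interactive effects are given by
\cite{Zhu}; see also \cite{AWZ}. They are driven by weak factors and hold with
independent errors. Ours holds although every effect can be estimated at
nearly the parametric rate. With observed controls, the link between
smoothness, dimension and parametric-rate estimation is classical
\citep{DN,Robins}.

Several of our tools are borrowed. The moment condition is that of
\cite{Robinson}. The proxies and the two-way adjustment come from \cite{FW}
and \cite{FKa}. Local polynomials on an unknown manifold go back to \cite{BL}
and \cite{CW}. The lower bound solves a Poisson equation for an exchangeable
pair, a device from Stein's method \citep{Chatterjee}. We are not aware of an
earlier use of it to build indistinguishable regression models.

Section \ref{sec:main} states the assumptions and the main theorem. Section
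\ref{sec:est} defines the estimator. Section \ref{sec:asy} contains the upper
and lower bounds, and Section \ref{sec:concl} concludes. Proofs are in the
Appendix.

\section{A threshold for estimation of $\beta$}\label{sec:main}

Let $n=\sqrt{NT}$ and $\dmin=\min\{d_\alpha,d_\gamma\}$. Fix $s>1$ and a
constant $C_0$, and let $n\to\infty$ with $C_0^{-1}\le N/T\le C_0$. Write
$Z_{it}=(Y_{it},X_{it}')'$ and $g_Z=(g+g_X'\beta,\,g_X')'$. The symbols
$Y,X_k,\varepsilon,\eta_k$ denote $N\times T$ matrices, and
$\langle A,B\rangle=\sum_{it}A_{it}B_{it}$. We use $|\cdot|$ for the Euclidean
norm, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms
of matrices and linear maps. The norm $\|f\|_{C^s}$ bounds the derivatives of
$f$ up to order $D=\lceil s\rceil-1$ and the $(s-D)$-H\"older constants of
those of order $D$.

\begin{assumption}[Errors]\label{as:err}
For all $A\in\R^{N\times T}$ and $k\le K$,
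\[
\E[e^{\langle A,\varepsilon\rangle}\mid X,\alpha,\gamma]\le e^{C_0\|A\|_F^2},
\qquad
\E[e^{\langle A,\eta_k\rangle}\mid \alpha,\gamma]\le e^{C_0\|A\|_F^2}.
\]
With probability at least $1-C_0/n$, the eigenvalues of
$\Omega_{NT}=(NT)^{-1}\sum_{it}\eta_{it}\eta_{it}'$ are at least $1/C_0$.
\end{assumption}

The first inequality implies strict exogeneity. It holds if
$\mathrm{vec}(\varepsilon)$ is a matrix of bounded spectral norm times a
vector of conditionally independent, centred, uniformly sub-Gaussian
variables. The matrix may depend on $(X,\alpha,\gamma)$. This covers
heteroskedasticity and stable autoregressions or moving averages, in time and
on an unknown network.

\begin{assumption}[Effects]\label{as:eff}
With probability at least $1-C_0/n$,
\[
C_0^{-1}r^{d_\alpha}\le N^{-1}\#\{i:|\alpha_i-a|\le r\}\le C_0r^{d_\alpha}
\]
for all $a\in[0,1]^{d_\alpha}$ and $(\log^2n/n)^{1/d_\alpha}\le r\le1$, and
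the analogous bounds hold for the $\gamma_t$.
\end{assumption}

Independent draws from a density bounded above and below satisfy this, but
the effects may also be dependent or deterministic.

\begin{assumption}[Smoothness and rank]\label{as:rank}
$|\beta|$, $\|g\|_{C^s}$ and $\|g_X\|_{C^s}$ are at most $C_0$. For all
$a,\tilde a,v,\tilde v$,
\begin{equation}
\sup_{v}|g_Z(a,v)-g_Z(\tilde a,v)|\ge\frac{|a-\tilde a|}{C_0},\qquad
\sup_{a}|g_Z(a,v)-g_Z(a,\tilde v)|\ge\frac{|v-\tilde v|}{C_0}.
\label{eq:rank}
\end{equation}
\end{assumption}

Condition \eqref{eq:rank} is a quantitative form of the injectivity and rank
conditions in \cite{FKa,FKb}. It is enough that $g$ alone satisfy a condition
of this form.

Let $\cP$ be the set of data generating processes for \eqref{eq:model} that
satisfy Assumptions \ref{as:err}--\ref{as:rank}. Define
\begin{equation}
s^*=\min\Big\{\frac{d_\alpha+d_\gamma+2}{4},\ \frac{\dmin+2}{2}\Big\},\qquad
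\kappa=\max\Big\{\frac{8s}{4s+d_\alpha+d_\gamma+2},\
\frac{6s}{4s+\dmin+2}\Big\}.
\label{eq:kappa}
\end{equation}
Then $\kappa$ increases in $s$ and equals one at $s=s^*$.

\begin{theorem}\label{th:main}
Let $s>1$, and let $C_0$ be large enough given $(s,K,d_\alpha,d_\gamma)$. Let
$\hat\beta$ be the estimator of Section \ref{sec:est} with
$\theta=\kappa/(2s)$.
\begin{enumerate}
\item[(i)] If $s>s^*$ then, uniformly over $\cP$,
\begin{equation}
\sqrt{NT}(\hat\beta-\beta)=\Omega_{NT}^{-1}\frac1{\sqrt{NT}}
\sum_{it}\eta_{it}\varepsilon_{it}+o_P(1).
\label{eq:oracle}
\end{equation}
\item[(ii)] If $s<s^*$, there is $c>0$ such that every estimator $\tilde\beta$
has
\[
\liminf_n\ \sup_{P\in\cP}P\big(\sqrt{NT}\,|\tilde\beta-\beta|\ge n^{c}\big)
\ge1/2 .
\]
\item[(iii)] If $\dmin/2\le s\le s^*$ then, for every $\epsilon>0$ and every
estimator $\tilde\beta$,
\[
\sup_{P\in\cP}P(|\hat\beta-\beta|\ge n^{-\kappa+\epsilon})\to0,\qquad
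\liminf_n\ \sup_{P\in\cP}P(|\tilde\beta-\beta|\ge n^{-\kappa-\epsilon})\ge1/2 .
\]
\end{enumerate}
\end{theorem}

The leading term in \eqref{eq:oracle} is the error of least squares when
$g_Z(\alpha_i,\gamma_t)$ is known, and it is $O_P(1)$ uniformly over $\cP$.
The threshold $s^*$ exceeds $\dmin/2$ by $1/2$, $3/4$ or $1$, according as
$|d_\alpha-d_\gamma|$ is $0$, $1$ or at least $2$.

\subsection*{The source of the additional bias}

Here is a heuristic for $d_\alpha=d_\gamma=d$. A joint smoother $\cA$ with
bandwidth $h$ leaves an approximation bias of order $n^2h^{2s}$ in the
estimating equation. It also adds the term
$\langle\cA\eta,\varepsilon\rangle$, which is of order $h^{-d}$ if $\cA$ is
built from the true effects. Both can be made $o(n)$ if $s>d/2$.

The gradient of the second term with respect to the vector of all effects has
norm of order $h^{-d-1}$. Each effect is estimated with error $n^{-1/2}$, so
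the vector of estimation errors has norm of order one. If this vector is
unrelated to the gradient, it matters little. But Assumption \ref{as:err}
allows the two to be aligned, which adds a term of order $h^{-d-1}$. We then
need both $n^2h^{2s}$ and $h^{-d-1}$ to be $o(n)$, which means $s>(d+1)/2$.
Theorem \ref{th:main}(ii) shows that no other method does better.

\section{An estimator of $g_Z$ and the fixed effects}\label{sec:est}

We describe the steps for units. Those for periods are obtained by exchanging
$i$ and $t$. Any object that is not well defined is set to zero.

\subsection{First-step estimation of eigenfunction proxies}

Let $\mathbf Z=[Y,X_1,\dots,X_K]$, an $N\times(K+1)T$ matrix, and
$\hat S=\mathbf Z\mathbf Z'/(NT)$. Choose a point $\hat\vartheta$ in
$[1/\log n,\,2/\log n]$ that is farthest from the spectrum of $\hat S$. Let
$\hat U\in\R^{N\times\hat p}$ contain orthonormal eigenvectors for the
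eigenvalues above $\hat\vartheta$. The proxy $\hat\lambda_i\in\R^{\hat p}$ is
row $i$ of $\sqrt N\hat S\hat U$, with entries rounded to multiples of $1/n$.
Cutting the spectrum in a gap avoids any assumption on eigenvalue separation.
The rounding only shortens the proofs.

\subsection{Second-step estimation of $g_Z$}

Given points $\lambda_1,\dots,\lambda_N\in\R^p$ and a bandwidth $h$, set
\[
y_{ij}=\frac{\lambda_j-\lambda_i}{h},\qquad
\omega_{ij}=\frac{(1-|y_{ij}|)_+}{\sum_l(1-|y_{il}|)_+}.
\]
Let $V_i\in\R^{p\times d_\alpha}$ contain the leading $d_\alpha$ orthonormal
eigenvectors of $\sum_j\omega_{ij}y_{ij}y_{ij}'$. Let $\mathsf m(x)$ be the
vector of monomials in $x\in\R^{d_\alpha}$ of degree at most $D$. The
\emph{smoother with bandwidth $h$} is the $N\times N$ matrix
\begin{equation}
L_{ij}=\omega_{ij}\,\mathsf m(0)'H_i^{-1}\mathsf m(V_i'y_{ij}),\qquad
H_i=\sum_j\omega_{ij}\,\mathsf m(V_i'y_{ij})\mathsf m(V_i'y_{ij})'.
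\label{eq:smoother}
\end{equation}
This is local polynomial regression in estimated tangent coordinates. It is
unchanged by an orthogonal transformation of $\R^p$ or of the columns of
$V_i$.

We use two bandwidths, $h=n^{-\theta}$ and $b=\exp(-\sqrt{\log n})$. Let
$L_\alpha$ and $W_\alpha$ be the smoothers built from the $\hat\lambda_i$ with
bandwidths $h$ and $b$. If $\theta d_\alpha\ge1$, units have too few
neighbours at scale $h$, and we set $L_\alpha=I$ instead. Define $L_\gamma$
and $W_\gamma$ in the same way. The residual of an $N\times T$ matrix $A$ is
\begin{equation}
\hat\cM A=(I-W_\alpha)\,(A-L_\alpha AL_\gamma')\,(I-W_\gamma)'.
\label{eq:M}
\end{equation}
The inner factor removes the smooth component. The outer factors are the
two-way adjustment, which removes the first-order effect of proxy errors on
that component. With $\check Y=\hat\cM Y$ and $\check X_k=\hat\cM X_k$,
\[
\hat\beta=\Big(\sum_{it}\check X_{it}\check X_{it}'\Big)^{-1}
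\sum_{it}\check X_{it}\check Y_{it}.
\]

\section{Asymptotic theory}\label{sec:asy}

Below, $c$ and $C$ are positive constants that depend only on
$(s,K,d_\alpha,d_\gamma,C_0)$ and on fixed exponents such as $\theta$. We
write $x\lesssim y$ if $x\le C(\log n)^Cy$, so that this symbol hides
logarithms. ``Wpa1'' means with probability approaching one uniformly over
$\cP$. All statements are for $n$ large. Let $s_0=\min\{1,s-1\}$.

\subsection{First-step estimators}

Let $G(a)\in\R^{(K+1)T}$ stack the vectors $g_Z(a,\gamma_t)$, $t\le T$, and let
$\mathbf G$ have rows $G(\alpha_i)'$, so that
$\mathbf G=\E[\mathbf Z\mid\alpha,\gamma]$. Let $U_p$ contain the leading $p$
eigenvectors of $S=\mathbf G\mathbf G'/(NT)$, and define
\[
\lambda^p(a)=(T\sqrt N)^{-1}U_p'\mathbf G\,G(a).
\]
Call $p$ \emph{admissible} if $p\le\log^2n$ and the $(p+1)$th largest
eigenvalue of $S$ is at most $2/\log n$. These objects do not involve the
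errors.

\begin{lemma}\label{le:proxy}
Impose Assumptions \ref{as:err}--\ref{as:rank}.
\begin{enumerate}
\item[(i)] On the event in Assumption \ref{as:eff}, every admissible $p$ has
$\|\lambda^p\|_{C^s}\le C$ and
$|\lambda^p(a)-\lambda^p(\tilde a)|\ge c|a-\tilde a|$ for all $a,\tilde a$.
\item[(ii)] There is a sequence $\delta_n\lesssim n^{-1/2}$ such that, wpa1,
$\hat p$ is admissible and
$\max_i|\hat\lambda_i-O\lambda^{\hat p}(\alpha_i)|\le\delta_n$ for some
orthogonal matrix $O$.
\end{enumerate}
\end{lemma}

\subsection{Second-step estimators}

The next lemma is deterministic. It therefore applies however the proxy errors
are related to $(\varepsilon,\eta)$.

\begin{lemma}\label{le:smooth}
Let the effects lie in the event of Assumption \ref{as:eff}, and let $\lambda$
be a map with the two properties in Lemma \ref{le:proxy}(i). Let $h\to0$ with
$nh^{\max\{d_\alpha,2\}}\ge n^{c}$. Let $L^0$ be the smoother built from the
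points $\lambda(\alpha_i)$, and $L$ the one built from any points with
$\max_i|\lambda_i-O\lambda(\alpha_i)|\le\delta_n$, where $O$ is orthogonal.
Then the rows of both matrices sum to one, their $(i,j)$ entries vanish unless
$|\alpha_i-\alpha_j|\le Ch$, and
\[
|L^0_{ij}|\le\frac{C}{nh^{d_\alpha}},\qquad
|L_{ij}-L^0_{ij}|\le\frac{\delta_n}{h}\frac{C}{nh^{d_\alpha}},\qquad
\Big|\sum_jL^0_{ij}f(\alpha_j)-f(\alpha_i)\Big|\le Ch^s\|f\|_{C^s}.
\]
\end{lemma}

\subsection{Estimation of $\beta$}

Let $\nu=\frac12\min\{1,\theta d_\alpha\}+\frac12\min\{1,\theta d_\gamma\}$.
The joint regression in \eqref{eq:M} uses about $n^{2\nu}$ degrees of freedom.

\begin{theorem}\label{th:upper}
Impose Assumptions \ref{as:err}--\ref{as:rank} and let
$0<\theta<\min\{1/2,1/\dmin\}$. Then wpa1
\begin{equation}
\Big|\hat\beta-\beta-\Omega_{NT}^{-1}\frac1{NT}\sum_{it}\eta_{it}
\varepsilon_{it}\Big|
\lesssim h^{2s}+\frac{h^s}{\sqrt n}+\frac{n^{\nu-2}}{h}+\frac{b^{s_0}}{n}.
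\label{eq:upper}
\end{equation}
\end{theorem}

The last term is $o(1/n)$ even after multiplication by any power of $\log n$.
The factor $1/h$ in the third term is the cost of dependence. It disappears in
three benchmark cases.

\begin{theorem}\label{th:bench}
Under the conditions of Theorem \ref{th:upper}, the term $n^{\nu-2}/h$ can be
replaced by $n^{\nu-2}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The effects are observed and used in place of the proxies.
\item[(b)] Condition \eqref{eq:rank} holds for $g_X$, and the proxies are
computed from $X$ alone.
\item[(c)] The pairs $(\varepsilon_{it},\eta_{it})$ are independent over
$(i,t)$ given the effects. Units and periods are each split into two halves
that satisfy Assumption \ref{as:eff}. Each of the four blocks is residualised
with unit proxies from the other half of the periods and time proxies from the
other half of the units.
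\end{enumerate}
In each case, if $s>\max\{1,\dmin/2\}$, then \eqref{eq:oracle} holds for any
$\theta$ with $1/(2s)<\theta<\min\{1/2,1/\dmin\}$.
\end{theorem}

\subsection{A matching lower bound}

\begin{theorem}\label{th:lower}
Let $K=1$, $s>1$, $\dmin/2\le s\le s^*$ and $\epsilon>0$, and let $C_0$ be
large enough. Let $g_0$ be any scalar function with $\|g_0\|_{C^s}\le C_0/2$
that satisfies \eqref{eq:rank} with $C_0/2$ in place of $C_0$. There exist
\begin{itemize}
\item a process $P_0\in\cP$ with $\beta=0$, $g=g_0$ and $g_X=0$, and
\item a prior on processes in $\cP$ with $\beta=n^{-\kappa-\epsilon}$ and
$\|g-g_0\|_{C^s}+\|g_X\|_{C^s}=o(1)$,
\end{itemize}
such that the total variation distance between the laws of $(Y,X)$ under $P_0$
and under the mixture tends to zero. In all these processes the effects are
i.i.d.\ uniform, and
$\mathrm{Var}(\mathrm{vec}\,\varepsilon\mid X,\alpha,\gamma)$ and
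$\mathrm{Var}(\mathrm{vec}\,\eta\mid\alpha,\gamma)$ are within $o(1)$ of the
identity in spectral norm.
\end{theorem}

The bound is local at every such $g_0$, including the interactive model
$g_0(a,v)=a'v$. It shows that below $s^*$ no fixed bound on the spectral
distance of the error covariances from the identity can restore
$\sqrt{NT}$-consistency.

The proof gives essentially one data set two explanations. They use vectors of
effects $\xi_0$ and $\xi_1$ that differ by a small random step. Given $\xi_1$,
the regressor has a true effect, offset on average by a rapidly oscillating
confounder. Given $\xi_0$, there is neither. The discrepancy is placed in the
errors, where it has conditional mean zero under both explanations.

\subsection{Implementation}

Inference requires a limit theorem for the oracle score, which Assumption
\ref{as:err} does not imply. Given one, the method of \cite{IM} applies
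without any knowledge of the cross-sectional dependence.

\begin{corollary}\label{co:t}
Let $s>s^*$. Split the periods into a fixed number $q\ge2$ of stretches of
equal length, each satisfying Assumptions \ref{as:err}--\ref{as:rank}. Suppose
that their matrices $\Omega_{NT}$ have a common non-random limit in
probability, and that their scores $(NT/q)^{-1/2}\sum\eta_{it}\varepsilon_{it}$
converge jointly to independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$
nonsingular. Let $\bar\beta_k$ and $\hat\sigma_k$ be the sample mean and
standard deviation of the $q$ estimates of $\beta_k$. Then
$\sqrt q(\bar\beta_k-\beta_k)/\hat\sigma_k$ converges in distribution to
Student's $t_{q-1}$.
\end{corollary}

When $d_\alpha=d_\gamma=d$, Theorem \ref{th:upper} gives \eqref{eq:oracle} for
every $\theta$ strictly between $1/(2s)$ and $1/(d+1)$. Our tuning treats the
dimensions and $s$ as known and is designed for the asymptotic theory. We have
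not studied its finite-sample performance.

\section{Conclusion}\label{sec:concl}

For $N\asymp T$, $s>1$ and strictly exogenous regressors, under a rank
condition and sub-Gaussian dependence of unknown form, the oracle can be
matched above the smoothness level $s^*$ and cannot be matched below it. At
$s=s^*$ we determine the exponent of the rate but not whether
\eqref{eq:oracle} is attainable. The least favourable errors have a
conditional law that depends on the regressors. Narrower classes, such as
Gaussian errors independent of $X$, may therefore have a lower threshold. Heavy
tails and predetermined regressors are not covered.

\appendix
\section{Proof of technical results}

We use four standard facts.

\begin{enumerate}
\item[(F1)] Suppose $\E e^{\langle A,e\rangle}\le e^{C\|A\|_F^2}$ for all $A$,
where $e$ is a random $m_1\times m_2$ matrix. For a fixed matrix $A$, a fixed
linear map $\mathcal L$ and $x\ge1$, each of the following has probability at
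least $1-2e^{-x}$:
\[
|\langle A,e\rangle|\le C\|A\|_F\sqrt x,\qquad
\|\mathcal Le\|_F\le C(\|\mathcal L\|_F+\|\mathcal L\|_2\sqrt x),\qquad
\|e\|_2\le C\sqrt{m_1+m_2+x}.
\]
The first is Chernoff's bound, the second is Theorem 2.1 of \cite{HKZ}, and the
third follows from the first by a net argument.
\item[(F2)] If the $p$th and $(p+1)$th eigenvalues of a symmetric matrix $A$
differ by $\Delta>0$, and $\tilde A$ is symmetric, then their matrices of
leading $p$ eigenvectors satisfy
$\|\tilde U-UO\|_2\le C\|\tilde A-A\|_2/\Delta$ for an orthogonal $O$, with $C$
absolute \citep{DK}.
\item[(F3)] If $\zeta$ is a standard normal vector and $f$ is real and
$\ell$-Lipschitz, then $\E e^{f(\zeta)-\E f(\zeta)}\le e^{\ell^2/2}$
\citep[Theorem 5.5]{BLM}.
\item[(F4)] An $\ell$-Lipschitz map from a subset of a Euclidean space into a
Euclidean space has an $\ell$-Lipschitz extension to the whole space
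\citep{Kirszbraun}.
\end{enumerate}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Lemma \ref{le:proxy}]
(i) Since $\|\mathbf G\|_F\le Cn$ and $\|G\|_{C^s}\le C\sqrt T$, we have
$\|\lambda^p\|_{C^s}\le C$.

For the lower bound we use the following consequence of Assumption
\ref{as:eff}. A function with bounded $s_0$-H\"older norm and supremum norm at
least $c$ exceeds $c/2$ in norm on a ball of fixed radius. Its mean square
over the sampled effects is therefore bounded away from zero.

Fix $a\ne\tilde a$ and let $f=(G(a)-G(\tilde a))/|a-\tilde a|$. The function
$v\mapsto(g_Z(a,v)-g_Z(\tilde a,v))/|a-\tilde a|$ is an average of first
derivatives of $g_Z$, so its $s_0$-H\"older norm is bounded. By
\eqref{eq:rank}, $c\le|f|^2/T\le C$. Now put $\Phi(x)=G(x)'f/T$. Then
$\|\Phi\|_{C^s}\le C$ and $\Phi(a)-\Phi(\tilde a)=|a-\tilde a||f|^2/T$, so
$\sup|\nabla\Phi|\ge c$. Bounded sets of $C^s$ are relatively compact in
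$C^1$, so $\sup|\Phi|$ is also bounded away from zero. Hence
\[
|\mathbf Gf|^2/(T^2N)=N^{-1}\textstyle\sum_i\Phi(\alpha_i)^2\ge c .
\]
For admissible $p$ we have
$|(I-U_pU_p')\mathbf Gf|^2/(T^2N)\le(2/\log n)|f|^2/T\to0$. Subtracting gives
the claim.

(ii) Let $e=\mathbf Z-\mathbf G$, and let $e_i$ and $Z_i$ be the $i$th rows of
$e$ and $\mathbf Z$, written as columns. By H\"older's inequality, $e$
satisfies the condition of (F1) given the effects. So wpa1
$\|e\|_2\le C\sqrt n$ and $\max_i|\mathbf Ge_i|\lesssim n$. It follows that
$\max_i|Z_i|\le C\sqrt n$, $\operatorname{tr}\hat S\le C$ and
$\|\hat S-S\|_2\le Cn^{-1/2}$.

At most $C\log n$ eigenvalues of $\hat S$ exceed $1/(2\log n)$. Hence
$\hat p\le C\log n$, and $\hat\vartheta$ is at distance at least $c/\log^2n$
from the spectrum of $\hat S$. By Weyl's inequality $S$ has exactly $\hat p$
eigenvalues above $\hat\vartheta$, so $\hat p$ is admissible. By (F2),
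$\|\hat U-U_{\hat p}O'\|_2\lesssim n^{-1/2}$ for an orthogonal $O$. Row $i$ of
$\sqrt NS$ has norm at most $C$, and row $i$ of $\sqrt N(\hat S-S)$ has norm
\[
(T\sqrt N)^{-1}|\mathbf Ge_i+eZ_i|\lesssim n^{-1/2}.
\]
Row $i$ of $\sqrt NSU_p$ is $\lambda^p(\alpha_i)'$, and rounding adds at most
$\sqrt{\hat p}/n$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:smooth}]
Write $d=d_\alpha$ and take $O=I$, as we may by invariance. Fix $i$ and put
$u_j=(\alpha_j-\alpha_i)/h$. No constant below depends on $p$.

\emph{The unperturbed smoother.} The weight $(1-|y_{ij}|)_+$ vanishes for
$|u_j|>C$ and is at least $1/2$ for $|u_j|\le c$. By Assumption \ref{as:eff}
these weights sum to a number between $cnh^d$ and $Cnh^d$. The set
$\{u:|u|\le c,\ \alpha_i+hu\in[0,1]^d\}$ contains the intersection of a fixed
ball with an orthant. By compactness, a polynomial $P$ of degree at most $D$
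with unit coefficient vector is bounded away from zero on a ball of fixed
radius inside this intersection. That ball contains at least $cnh^d$ of the
$u_j$. Therefore
\begin{equation}
\textstyle\sum_j\omega_{ij}P(u_j)^2\ge c .
\label{eq:nondeg}
\end{equation}
Let $\dot\lambda$ be the Jacobian of $\lambda$ at $\alpha_i$. Its singular
values lie in $[c,C]$, and $y_{ij}=\dot\lambda u_j+O(h^{s_0})$ for
$|u_j|\le C$. Apply \eqref{eq:nondeg} to linear $P$. It shows that
$\sum_j\omega_{ij}y_{ij}y_{ij}'$ has $d$ eigenvalues in $[c,C]$, that the
others are $o(1)$, and, by (F2), that its leading eigenspace is within $o(1)$
of the range of $\dot\lambda$. So the singular values of $V_i'\dot\lambda$ lie
in $[c,C]$. By \eqref{eq:nondeg} again, so do the eigenvalues of $H_i$. This
gives the support and the bound for $L^0$.

\emph{Perturbation.} Let $\tau_n=\delta_n/h\to0$. Moving the points changes
each $y_{ij}$ by at most $2\tau_n$. The weights remain supported on
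$|u_j|\le C$, and each $\omega_{ij}$ changes by at most $C\tau_n/(nh^d)$. Thus
$\sum_j\omega_{ij}y_{ij}y_{ij}'$ changes by at most $C\tau_n$ in spectral norm.
By (F2) the same holds for $V_i$, up to an orthogonal factor that does not
affect $L$, and hence for $H_i$ and $H_i^{-1}$. This gives the bound for
$L-L^0$. Both smoothers reproduce polynomials of degree $D$ in their own
coordinates, so their rows sum to one.

\emph{Approximation.} The map $x(a)=V_i'(\lambda(a)-\lambda(\alpha_i))$ has
bounded $C^s$ norm, and its derivative at $\alpha_i$ has a bounded inverse.
Compose the Taylor polynomial of $f$ at $\alpha_i$ with the formal inverse of
that of $x$, and truncate at degree $D$. The resulting polynomial $P$ satisfies
$|f(a)-P(x(a))|\le C\|f\|_{C^s}|a-\alpha_i|^s$, since $D+1\ge s$. As
$\sum_jL^0_{ij}P(x(\alpha_j))=P(0)=f(\alpha_i)$, the last bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
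Condition on effects in the event of Assumption \ref{as:eff}. Let $\cN$ be the
set of all pairs of unit and time proxy arrays with entries in
$n^{-1}\mathbb Z$ that satisfy the conclusion of Lemma \ref{le:proxy}(ii). This
set depends only on the effects. Each array consists of at most $Cn\log^2n$
bounded entries, so $\log|\cN|\lesssim n$. The estimated proxies lie in $\cN$
wpa1.

For an element of $\cN$, let $\cM$ be the operator \eqref{eq:M}. Let $\cM^0$ be
the same operator built from the points $\lambda^p(\alpha_i)$ and their time
analogues, with the same two dimensions $p$. There are at most $\log^4n$
distinct operators $\cM^0$. All bounds below hold simultaneously over $\cN$.
Put
\[
\tau=\frac1{h\sqrt n},\qquad
\Lambda=n^\nu+\sqrt n\,b^{-\max\{d_\alpha,d_\gamma\}/2},\qquad
B=nh^s+\sqrt n\,b^{s_0}.
\]

\emph{Step 1: operator norms.} By Lemma \ref{le:smooth} and Assumption
\ref{as:eff}, all smoothers have bounded absolute row and column sums, and so
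bounded spectral norms. The lemma also gives
\[
\|L_\alpha\|_F^2\le Cn^{\min\{1,\theta d_\alpha\}},\qquad
\|W_\alpha\|_F^2\le Cb^{-d_\alpha}.
\]
The differences $L_\alpha-L_\alpha^0$ and $W_\alpha-W^0_\alpha$ obey the same
norm bounds with an extra factor $\lesssim\tau$. The time smoothers are
analogous.

Now $\cM=(I-\cA_1)(I-\cA_2)(I-\cA_3)$, where $\cA_1A=W_\alpha A$,
$\cA_2A=AW_\gamma'$ and $\cA_3A=L_\alpha AL_\gamma'$. Both norms are
multiplicative under Kronecker products. Hence, for $\cA=\cA_1,\cA_2,\cA_3$,
\begin{equation}
\|\cA\|_2\le C,\qquad\|\cA\|_F\le C\Lambda,\qquad
\|\cA-\cA^0\|_2\lesssim\tau,\qquad\|\cA-\cA^0\|_F\lesssim\tau\Lambda .
\label{eq:norms}
\end{equation}
The operators $\cM-I$ and $\cQ=\cM^*\cM-I$ are polynomials without constant
term in the $\cA_j$ and their adjoints. They therefore satisfy
\eqref{eq:norms} too.

\emph{Step 2: approximation error.} Let $\Gamma_{it}=f(\alpha_i,\gamma_t)$,
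where $f$ is $g$ or a coordinate of $g_X$. We claim that
\begin{equation}
\|\cM\Gamma\|_F\lesssim B .
\label{eq:bias}
\end{equation}
We have
\[
\cM\Gamma=(I-W_\alpha)\big[(I-L_\alpha)\Gamma+\Gamma(I-L_\gamma)'
-(I-L_\alpha)\Gamma(I-L_\gamma)'\big](I-W_\gamma)'.
\]
By symmetry and Step 1 it suffices to bound $(I-L_\alpha)\Gamma(I-Q)'$ for
$Q\in\{W_\gamma,L_\gamma\}$. We may assume $L_\alpha\neq I$. The entries of
$(I-L_\alpha^0)\Gamma(I-Q)'$ are $O(h^s)$ by Lemma \ref{le:smooth}. The rows of
$L^0_\alpha-L_\alpha$ sum to zero and those of $Q$ sum to one. So entry $(i,t)$
of $(L_\alpha^0-L_\alpha)\Gamma(I-Q)'$ equals
\[
\sum_{j,u}(L^0_\alpha-L_\alpha)_{ij}Q_{tu}
\big[f(\alpha_j,\gamma_t)-f(\alpha_j,\gamma_u)-f(\alpha_i,\gamma_t)
+f(\alpha_i,\gamma_u)\big].
\]
The bracket is at most
$C|\alpha_i-\alpha_j||\gamma_t-\gamma_u|^{s_0}\le Chb^{s_0}$ in absolute value
whenever its weight is nonzero. The entry is thus
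$\lesssim\tau hb^{s_0}=n^{-1/2}b^{s_0}$, and \eqref{eq:bias} follows.

\emph{Step 3: stochastic terms.} Fix a regressor and write it as
$X_k=\Gamma_X+\eta$. Let $\Gamma$ now be the matrix generated by $g$. Then
\begin{equation}
\langle\cM X_k,\cM(\Gamma+\varepsilon)\rangle-\langle\eta,\varepsilon\rangle
=\langle\cM\Gamma_X,\cM\Gamma\rangle
+\langle\cM^*\cM\Gamma_X,\varepsilon\rangle
+\langle\cM^*\cM\Gamma,\eta\rangle+\langle\cQ\eta,\varepsilon\rangle .
\label{eq:decomp}
\end{equation}
The first term on the right is $\lesssim B^2$. Apply (F1) with
$x=\log|\cN|+\log n\lesssim n$ and a union bound over $\cN$. Wpa1 the second
and third terms are $\lesssim\sqrt nB$, and, because $\Lambda\ge\sqrt n$,
\begin{equation}
\|(\cM-I)\eta\|_F+\|\cQ\eta\|_F+\|\cQ^0\eta\|_F\lesssim\Lambda,\qquad
\|(\cQ-\cQ^0)\eta\|_F\lesssim\tau\Lambda,\qquad \|\eta\|_F\le Cn .
\label{eq:eta}
\end{equation}
Now condition also on $X$, which fixes all matrices in \eqref{eq:eta}. Apply
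(F1) to $\varepsilon$, with a union bound over the few operators $\cQ^0$ and
another over $\cN$. Wpa1,
\begin{equation}
|\langle\cQ\eta,\varepsilon\rangle|\le|\langle\cQ^0\eta,\varepsilon\rangle|
+|\langle(\cQ-\cQ^0)\eta,\varepsilon\rangle|
\lesssim\Lambda+\sqrt n\,\tau\Lambda\lesssim\Lambda/h ,
\label{eq:key}
\end{equation}
and $|\langle\eta,\varepsilon\rangle|\lesssim n$.

\emph{Step 4: conclusion.} Since $\theta\dmin<1$, we have $\nu<1$. By
\eqref{eq:bias} and \eqref{eq:eta},
$\|\cM X_k-\eta_k\|_F\lesssim B+\Lambda\le n^{1-c}$. So
$(NT)^{-1}\sum_{it}\check X_{it}\check X_{it}'=\Omega_{NT}+O(n^{-c})$ wpa1.
The left side of \eqref{eq:upper} is therefore
\[
\lesssim n^{-2}(B^2+\sqrt nB+\Lambda/h)+n^{-1-c}.
\]
The second part of $\Lambda$ contributes $n^{-3/2+\theta+o(1)}$. Since
$\theta<1/2$ and $b=n^{-o(1)}$, this term and $n^{-1-c}$ are both
$o(b^{s_0}/n)$. Substituting for $B$ gives \eqref{eq:upper}.
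\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bench}]
In case (a) apply Lemma \ref{le:smooth} with $\lambda(a)=a$. In case (b) apply
Lemma \ref{le:proxy} with $X$ in place of $Z$. In case (c) apply both lemmas to
the sub-panels and add up \eqref{eq:decomp} over the four blocks. The preceding
proof is then unchanged up to and including \eqref{eq:eta}.

To improve \eqref{eq:key}, condition on $X$ and the effects, and in case (c)
also on the data outside the block. The matrix $\cQ\eta$ built from the
estimated weights is then fixed, and the errors that it multiplies still
satisfy the first inequality of Assumption \ref{as:err}. So (F1) gives
$|\langle\cQ\eta,\varepsilon\rangle|\lesssim\Lambda$ with no union bound over
$\cN$. For the stated range of $\theta$ we have $2s\theta>1$ and $\nu<1$, and
the remainder is $o(1/n)$.
\end{proof}

\subsection{Proof of the lower bound}

We first record some arithmetic. Let $s>1$, $s\ge\dmin/2$ and
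$\theta=\kappa/(2s)$. From \eqref{eq:kappa}, $\theta<1/2$ and $\theta\dmin<1$.
Hence $2\nu=\min\{\theta(d_\alpha+d_\gamma),\,1+\theta\dmin\}$, and
\eqref{eq:kappa} gives
\begin{equation}
\kappa+\theta+\nu=2 .
\label{eq:balance}
\end{equation}
If also $s\le s^*$, then $\kappa\le1$ and so $\nu\ge1-\theta>1/2$.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\theta=\kappa/(2s)$ and $\beta_n=n^{-\kappa-\epsilon}$. Constants may
depend on $\epsilon$. Write $\xi=(\alpha,\gamma)$ for the vector of all
effects, a point of the cube $\Xi=[0,1]^{Nd_\alpha+Td_\gamma}$. Lipschitz
constants of maps from $\Xi$ to $\R^{N\times T}$ refer to the Euclidean and
Frobenius norms, and $L^2$ refers to the uniform law on $\Xi$.

\medskip\noindent\emph{Step 1: the confounder.}
Let $J\in[n^\theta,2n^\theta)$ be a power of two. Let $k_\alpha$ be the largest
power of two not exceeding $\min\{J^{d_\alpha},n/\log^2n\}$, and define
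$k_\gamma$ likewise. Then $n^{2\nu}\lesssim k_\alpha k_\gamma$, so
$k_\alpha k_\gamma\ge n^{1+c}$.

Fix an even integer $r\ge40/\epsilon$. Take a smooth $w_0$ with compact support
in $(0,1)^{d_\alpha}$, symmetric about $1/2$ in each coordinate, such that
$w=\partial_1^rw_0$ has $\int w^2=1$. Divide $[0,1]^{d_\alpha}$ into cubes of
side $1/J$, and arrange them in $k_\alpha$ groups of equal size. Set
\[
\phi^\alpha_j(a)=\sqrt{k_\alpha}\,w(Ja\bmod1)\,1\{a\text{ lies in group }j\},
\qquad B_\alpha=N^{-1/2}(\phi_j^\alpha(\alpha_i))_{ij}\in\R^{N\times k_\alpha}.
\]
These functions are smooth, have disjoint supports and mean zero, and are
orthonormal. The map $a\mapsto(\phi^\alpha_j(a))_j$ is
$C\sqrt{k_\alpha}J$-Lipschitz. Define $\phi_l^\gamma$ and $B_\gamma$ in the
same way.

For a $k_\alpha\times k_\gamma$ matrix $\Theta$ of independent standard
normals, let
\[
g_\Theta(a,v)=\Big(\frac{\beta_n}{k_\alpha k_\gamma}\Big)^{1/2}
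\sum_{j,l}\Theta_{jl}\phi_j^\alpha(a)\phi_l^\gamma(v).
\]
Since the supports are disjoint,
\begin{equation}
\|g_\Theta\|_{C^s}\le C\sqrt{\beta_n}J^s\max|\Theta_{jl}|
\le Cn^{-\epsilon/2}\max|\Theta_{jl}|.
\label{eq:gtheta}
\end{equation}
Put $\rho=\beta_nn^2/(k_\alpha k_\gamma)$. By \eqref{eq:balance},
$\rho\lesssim n^{\theta-\nu-\epsilon}$, so $\rho\to0$. The matrix
$\Gamma_\Theta(\xi)=(g_\Theta(\alpha_i,\gamma_t))$ equals
$\sqrt\rho B_\alpha\Theta B_\gamma'$. Given $\xi$, its covariance operator is
\[
\cS_\xi A=\rho\,B_\alpha B_\alpha'\,A\,B_\gamma B_\gamma' .
\]
For $X\in\R^{N\times T}$ define
\[
F_X(\xi)=\beta_nX-\cS_\xi X .
\]
For uniform $\xi$ we have $\E B_\alpha B_\alpha'=(k_\alpha/N)I$ and
$\E B_\gamma B_\gamma'=(k_\gamma/T)I$, so $F_X$ has mean zero.

\medskip\noindent\emph{Step 2: $F_X$ is close to a Lipschitz map.}
In Steps 2 and 3, $X$ is standard normal and independent of a uniform $\xi$.
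Call $\xi$ \emph{balanced} if every group contains at most $2N/k_\alpha$ units,
or $2T/k_\gamma$ periods. In that case $\|B_\alpha\|_2,\|B_\gamma\|_2\le C$, and
so $\|\cS_\xi\|_2\le C\rho$. Let $\Xi_X$ be the set of balanced $\xi$ such that
\begin{equation}
|x'XB_\gamma|\le C\sqrt{k_\gamma}\,|x|,\qquad
|B_\alpha'Xy|\le C\sqrt{k_\alpha}\,|y|
\label{eq:good}
\end{equation}
for all $x\in\R^N$ with at most $4N/k_\alpha$ nonzero entries and all
$y\in\R^T$ with at most $4T/k_\gamma$ nonzero entries.

By Chernoff's bound, $\xi$ is unbalanced with probability at most
$e^{-c\log^2n}$. The number of possible supports of $x$ is at most
$\exp(C(n/k_\alpha)\log n)=e^{o(k_\gamma)}$. For each support, the third bound
in (F1) gives the first part of \eqref{eq:good} with probability at least
$1-2e^{-k_\gamma}$. The second part is symmetric, and
$k_\alpha,k_\gamma\ge n^c$. Hence $P(\xi\notin\Xi_X)\le e^{-c\log^2n}$.

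Take $\xi,\tilde\xi\in\Xi_X$, and mark the objects belonging to $\tilde\xi$
with a tilde. Put $H=B_\alpha'XB_\gamma$,
$\Delta_\alpha=\tilde B_\alpha-B_\alpha$ and
$\Delta_\gamma=\tilde B_\gamma-B_\gamma$. Then
\[
\rho^{-1}\{F_X(\xi)-F_X(\tilde\xi)\}
=\Delta_\alpha\tilde H\tilde B_\gamma'
+B_\alpha(\Delta_\alpha'X\tilde B_\gamma+B_\alpha'X\Delta_\gamma)\tilde B_\gamma'
+B_\alpha H\Delta_\gamma' .
\]
Each column of $\Delta_\alpha$ has at most $4N/k_\alpha$ nonzero entries. So
\eqref{eq:good} gives
$\|\Delta_\alpha'X\tilde B_\gamma\|_F\le C\sqrt{k_\gamma}\|\Delta_\alpha\|_F$.
By \eqref{eq:good} the rows of $\tilde H$ have norm at most $C\sqrt{k_\gamma}$,
and each row of $\Delta_\alpha$ has at most two nonzero entries. So
$\|\Delta_\alpha\tilde H\|_F$ obeys the same bound. The terms in
$\Delta_\gamma$ are symmetric. Finally,
$\|\Delta_\alpha\|_F\le CJ\sqrt{k_\alpha/n}\,|\xi-\tilde\xi|$, and likewise for
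$\Delta_\gamma$. Thus $F_X$ is $\ell$-Lipschitz on $\Xi_X$, where, by
\eqref{eq:balance},
\begin{equation}
\ell=C\rho J\sqrt{k_\alpha k_\gamma/n}\lesssim n^{-\epsilon}J^2/\sqrt n .
\label{eq:ell}
\end{equation}

Let $\bar F_X$ be the $L^2$ projection of $F_X$ on the closed convex set of
$\ell$-Lipschitz maps on $\Xi$. It is jointly continuous in $(X,\xi)$. By (F4),
some $\ell$-Lipschitz map agrees with $F_X$ on $\Xi_X$; take the zero map if
$\Xi_X$ is empty. That map and $F_X$ are both bounded by $n^C(1+\|X\|_F)$. By
the Cauchy--Schwarz inequality and the bound on $P(\xi\notin\Xi_X)$,
\begin{equation}
\E\|F_X-\bar F_X\|_{L^2}^2\to0 .
\label{eq:proj}
\end{equation}

\medskip\noindent\emph{Step 3: an exchangeable pair and two linear equations.}
Let $\pi:\R\to[0,1]$ be the distance to the nearest even integer, applied
coordinatewise. Let $\sigma=1/(\sqrt n\log n)$. A \emph{step} from $\xi$ is the
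point $\pi(\xi+\sigma\zeta)$, with $\zeta$ standard normal. Let
$\cH f(\xi)=\E f(\pi(\xi+\sigma\zeta))$.

The transition density of a step is symmetric. Hence a uniform point and a
step from it form an exchangeable pair, and $\cH$ is a contraction of $L^2$.
Since $\pi$ is $1$-Lipschitz, $\cH$ does not increase Lipschitz constants. Also
$(\cH^jf)\circ\pi$ is the convolution of $f\circ\pi$ with
$\mathcal N(0,j\sigma^2I)$.

Let $m=\lceil n^{\epsilon/2}/(J\sigma)^2\rceil$. Then $\cH^{2m}$ smooths at a
scale $\sigma_m=\sigma\sqrt{2m}$ with $J\sigma_m\ge n^{\epsilon/4}$. The
function $\phi_j^\alpha\circ\pi$ equals $J^{-r}\partial_1^r$ of a function
bounded by $C\sqrt{k_\alpha}$. Integration by parts gives
\[
|\cH^{2m}\phi_j^\alpha|\le C\sqrt{k_\alpha}(J\sigma_m)^{-r}
\le C\sqrt{k_\alpha}\,n^{-10}.
\]
The function $\sum_j(\phi_j^\alpha)^2\circ\pi$ has period $1/J$ in each
coordinate and mean $k_\alpha$. By its Fourier expansion,
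\[
\textstyle|\cH^{2m}\sum_j(\phi^\alpha_j)^2-k_\alpha|
\le Ck_\alpha e^{-cJ^2\sigma_m^2}.
\]
Different units and periods move independently. So every entry of
$\cH^{2m}(B_\alpha B_\alpha')-(k_\alpha/N)I$ is $O(n^{-10})$, and likewise for
periods. As $\rho k_\alpha k_\gamma/(NT)=\beta_n$, we obtain
$\sup_\xi\|\cH^{2m}F_X(\xi)\|_F\le Cn^{-9}\|X\|_F$.

Define
\[
\Psi_X=\sum_{j=0}^{m-1}\cH^{2j}\bar F_X,\qquad
\mathcal E_X=F_X-(I-\cH^2)\Psi_X .
\]
The sum telescopes, so
$\mathcal E_X=(I-\cH^{2m})(F_X-\bar F_X)+\cH^{2m}F_X$. By \eqref{eq:proj},
\begin{equation}
\E\|\mathcal E_X(\xi)\|_F\to0 .
\label{eq:res}
\end{equation}
For every $X$, the map $\Psi_X$ is $m\ell$-Lipschitz. Since $J\sigma\le1$,
\eqref{eq:ell} gives $\sigma m\ell\lesssim n^{-\epsilon/2}$.

The second equation concerns $\Gamma_0(\xi)=(g_0(\alpha_i,\gamma_t))$. Let
$\psi$ be the radial Schwartz function on $\R^{d_\alpha+d_\gamma}$ with Fourier
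transform $1/(1+e^{\sigma^2|u|^2/2})$. Its $L^1$ norm does not depend on
$\sigma$. Put $f_0=g_0\circ\pi-\psi*(g_0\circ\pi)$. This function is
$C$-Lipschitz, and even and $2$-periodic in each coordinate. It satisfies
$(I+\cH)f_0=g_0$, because $(1+e^{-x})\{1-1/(1+e^x)\}=1$. Hence
$\Phi(\xi)=(f_0(\alpha_i,\gamma_t))$ is $C\sqrt n$-Lipschitz, and
\begin{equation}
\Gamma_0-\cH\Phi=\Phi .
\label{eq:base}
\end{equation}

Let $\Upsilon_0=\Phi+\Psi_X$ and $\Upsilon_1=\Phi-\cH\Psi_X$. Their Lipschitz
constants are at most $C/(\sigma\log n)$, uniformly in $X$. If $\tilde\xi$ is a
step from $\xi$, then (F3) gives, for all $X$, $\xi$, $A$ and $j=0,1$,
\begin{equation}
\E\exp\langle A,\Upsilon_j(\tilde\xi)-\cH\Upsilon_j(\xi)\rangle
\le\exp(C\|A\|_F^2/\log^2n).
\label{eq:subg}
\end{equation}

\medskip\noindent\emph{Step 4: the processes.}
Let $E$ be a standard normal $N\times T$ matrix, independent of everything
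else.

\emph{Process $P_\Theta$.} The effects are a uniform point $\xi_1$. Given
$\xi_1$, draw $\eta\sim\mathcal N(0,I-\cS_{\xi_1})$ if $\xi_1$ is balanced and
$\eta\sim\mathcal N(0,I)$ otherwise. Independently, let $\xi_0$ be a step from
$\xi_1$. Set
\[
X=\Gamma_\Theta(\xi_1)+\eta,\qquad
\varepsilon=E+\Upsilon_1(\xi_0)-\cH\Upsilon_1(\xi_1),\qquad
Y=\beta_nX+\Gamma_0(\xi_1)-\Gamma_\Theta(\xi_1)+\varepsilon .
\]
Here $\beta=\beta_n$, $g=g_0-g_\Theta$ and $g_X=g_\Theta$.

\emph{Process $P_0$.} The effects are a uniform point $\xi_0$, and $X=\eta$ is
an independent standard normal matrix. Independently of $X$, let $\xi_1$ be a
step from $\xi_0$, and then draw
$R\sim\mathcal N(0,\cS_{\xi_1}-\cS_{\xi_1}^2)$ if $\xi_1$ is balanced. Put
$R=0$ otherwise. Set
\[
\varepsilon=E-R+\Upsilon_0(\xi_1)-\cH\Upsilon_0(\xi_0),\qquad
Y=\Gamma_0(\xi_0)+\varepsilon .
\]
Here $\beta=0$, $g=g_0$ and $g_X=0$.

In either process, condition on $X$ and on the effects of that process. By
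\eqref{eq:subg}, after integrating out $R$ in the case of $P_0$,
\[
\E\exp\langle A,\varepsilon-E\rangle
\le\exp\{C(\rho+\log^{-2}n)\|A\|_F^2\}.
\]
So $\varepsilon-E$ has conditional mean zero and a conditional covariance of
spectral norm $o(1)$. Also $\eta$ is conditionally Gaussian with covariance
within $C\rho$ of the identity. This gives Assumption \ref{as:err} and the
covariance statements in the theorem. Assumption \ref{as:eff} holds for uniform
effects by Chernoff's bound and a covering argument. By \eqref{eq:gtheta},
Assumption \ref{as:rank} holds for $P_\Theta$ when $\max|\Theta_{jl}|\le\log n$.
Our prior is the law of $\Theta$ conditioned on this event. Its probability
tends to one, so we may ignore the conditioning when computing total variation.

\medskip\noindent\emph{Step 5: comparison of the laws.}
Consider the mixture of the $P_\Theta$ and condition on a balanced $\xi_1$. The
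matrices $\Gamma_\Theta(\xi_1)$ and $\eta$ are independent Gaussians with
covariances $\cS_{\xi_1}$ and $I-\cS_{\xi_1}$. So $X$ is standard normal, and
$R:=\Gamma_\Theta(\xi_1)-\cS_{\xi_1}X$ is independent of $X$ with covariance
$\cS_{\xi_1}-\cS_{\xi_1}^2$. The pair $(\xi_0,\xi_1)$ is exchangeable.
Therefore, on the event that $\xi_1$ is balanced, $(\xi_0,\xi_1,X,R,E)$ has the
same law under the mixture as under $P_0$.

By \eqref{eq:base}, under $P_0$,
\[
Y=E-R+\Phi(\xi_0)+\Phi(\xi_1)-\cH\Psi_X(\xi_0)+\Psi_X(\xi_1).
\]
Under the mixture, $\beta_nX-\Gamma_\Theta(\xi_1)=F_X(\xi_1)-R$, and so
\[
Y=E-R+\Phi(\xi_0)+\Phi(\xi_1)-\cH\Psi_X(\xi_0)+F_X(\xi_1)+\cH^2\Psi_X(\xi_1).
\]
The two expressions differ by $\mathcal E_X(\xi_1)$. Given
$(\xi_0,\xi_1,X,R)$, both are normal with identity covariance, so their total
variation distance is at most $\|\mathcal E_X(\xi_1)\|_F$. The distance between
the two laws of $(Y,X)$ is thus at most
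\[
\E\|\mathcal E_X(\xi_1)\|_F+P(\xi_1\text{ is not balanced}),
\]
where $X$ is standard normal and independent of $\xi_1$. This tends to zero by
\eqref{eq:res}.
\end{proof}

\subsection{Proof of the main theorem and its corollary}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $s\ge\dmin/2$ and $\theta=\kappa/(2s)$. Theorem \ref{th:upper} applies, and
by \eqref{eq:balance} its bound is
$\lesssim n^{-\kappa}+n^{-(1+\kappa)/2}+b^{s_0}/n$. If $s>s^*$, then $\kappa>1$
and the bound is $o(1/n)$. This proves (i). If $s\le s^*$, then the bound and
the oracle term are both $\lesssim n^{-\kappa}$ wpa1. This proves the first
half of (iii).

For the lower bounds we need one function $g_0$ as in Theorem \ref{th:lower}.
Let $\mathsf P_j$ be the orthonormal Legendre polynomial of degree $j$ on
$[0,1]$, and take
\[
g_0(a,v)=\sum_{j\le d_\alpha}a_j\mathsf P_{j+1}(v_1)
+\sum_{j\le d_\gamma}v_j\mathsf P_{j+1}(a_1).
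\]
Then $\int g_0(a,v)\mathsf P_{j+1}(v_1)\,dv=a_j$, and symmetrically in the
other argument. Bessel's inequality gives \eqref{eq:rank} with constant one. If
$K>1$, add independent standard normal regressors with zero coefficients.

Apply Theorem \ref{th:lower} with $\epsilon/2$ in place of $\epsilon$. For large
$n$, no estimate is within $n^{-\kappa-\epsilon}$ of both slopes. The
probabilities of an error of at least that size under $P_0$ and under the
mixture therefore sum to at least $1-o(1)$. This proves the second half of
(iii).

For (ii), put $\tilde s=\max\{s,\dmin/2\}<s^*$ and apply the same argument with
$\tilde s$ in place of $s$. The processes in Theorem \ref{th:lower} then also
belong to the class with smoothness $s$, since $g_0$ is a polynomial and the
perturbations are $o(1)$ in $C^{\tilde s}$. The value of $\kappa$ at $\tilde s$
is below one, and the claim follows by taking $\epsilon$ small.
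\end{proof}

\begin{proof}[Proof of Corollary \ref{co:t}]
Apply \eqref{eq:oracle} to each stretch. The $q$ normalised estimation errors
converge jointly to i.i.d.\ centred normal variables with positive variance.
The result follows from the continuous mapping theorem.
\end{proof}

\end{document}
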